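# Subspace-based Representations for Nonlinear Meta-Learning with Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many nonlinear tasks depend on the same $r$-dimensional subspace of $\mathbb R^d$, a simple moment estimator recovers that subspace from Gaussian inputs. Gulluk, Sun, Oymak and Fazel left the extension to more general inputs open. We show that their estimator has constant bias already on an isotropic mixture of two Gaussians. We then give a polynomial-time algorithm that recovers the subspace under every unknown input distribution with bounded fourth moments and bounded Fisher information. It applies to tasks with a Gaussian first layer and unknown nonlinearities, including generalized linear models and deep ReLU networks with an increasing output link. With two samples per task, it reaches error $\epsilon$ from $\tilde O(dr^2/\epsilon^2)$ tasks and $\tilde O(d)\,\mathrm{poly}(r/\epsilon)$ unlabeled inputs. The number of tasks is optimal up to a logarithm, even for Gaussian inputs.

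## 1. Introduction

Meta-learning pools many small datasets to find a representation on which a new task is easy. The case of linear regression tasks sharing a subspace is well understood [2, 3], and its minimax rate is known [4].

Gulluk, Sun, Oymak and Fazel [1] showed that the split-sample moment estimator also works for nonlinear tasks, provided the inputs are standard Gaussian. They pointed to universality as a reason to expect similar behavior from sub-Gaussian inputs, and left this open. The recent sharp rates of Cai, Chakraborty and Kpotufe [5] for generalized linear models (GLMs) again use Gaussian inputs. Guarantees for general inputs rest on nonconvex risk minimization [6, 7], or on a known convex loss that admits a nuclear-norm relaxation [8].

The obstacle is familiar from sufficient dimension reduction [9]. For a task $f$, the average gradient $\mathbb E\nabla f(x)$ lies in the shared subspace. It equals $\mathbb E[f(x)s(x)]$, where $s$ is the negative gradient of the log-density, called the score [10]. Only standard Gaussian inputs have $s(x)=x$. For other inputs, existing score methods assume that $s$ is known [11], start from a nonparametric estimate in $d$ variables [10, 12], or use a fixed model for $s$ or a nonconvex search [13]. This leads to the following question.

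*Can a subspace shared by unknown nonlinear tasks be learned in polynomial time, at the Gaussian rate, when the input distribution is unknown and far from Gaussian?*

Our contributions are as follows.

- **The moment estimator is not universal.** Its error can stay bounded below with infinite data, at every rank, on centered and isotropic sub-Gaussian inputs.
- **The Gaussian rate is still attainable.** For tasks with a Gaussian first layer and a monotone linear component, we recover the subspace in time polynomial in $d$, $r$ and $1/\epsilon$, with an absolute exponent. The inputs need no symmetry, independence or log-concavity. At fixed rank, the Gaussian first layer can be dropped.
- **Few-shot learning and applications.** The results cover GLMs and the random ReLU networks used in the experiments of [1]. The sample size for a new task then scales with $r$ instead of $d$.

Several tools are borrowed. We use score matching [14], in the form that also appears in debiased estimation of average derivatives [15], and Nyström features [16]. Refining an average-derivative estimate with the current subspace goes back to [12]. One proof follows the GLMtron iteration [17]. The main new step is a global initialization: unlabeled data alone can enlarge the biased subspace of [1] to one of dimension $O(r)$ that nearly contains the truth. We also construct polynomial-size feature families on which score matching removes the bias, although the score itself is never learned.

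## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm over the input $x$. The projection onto a subspace $U$ is $P_U$.

**Definition 2.1 (Meta-training data).** Let $W\in\mathbb R^{r\times d}$ have orthonormal rows, and put $u=Wx/\sqrt r$. A task consists of a random Lipschitz function $g:\mathbb R^p\to[-1,1]$ and an independent standard Gaussian matrix $G\in\mathbb R^{p\times r}$. Its labels lie in $[-1,1]$ and satisfy
$$\mathbb E[y\mid x,g,G]=g(Gu).$$
We assume $L^2:=p\,\mathbb E\,\mathrm{Lip}(g)^2<\infty$. The learner sees $k$ independent tasks with $n$ i.i.d. samples each, and may draw unlabeled inputs. All inputs have the same unknown distribution.

Thus $G$ is the first layer of the task-specific head, and $g$ is everything after it. Neither is observed. For an estimate $\hat W$ with orthonormal rows, the error is
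$$\mathrm{dist}(\hat W,W)=r^{-1/2}\|\hat W(I-W^\top W)\|_F .$$
This is the root mean square of the sines of the principal angles.

**Assumption 1 (Inputs).** The input has a weakly differentiable density $p_x$ with score $s=-\nabla p_x/p_x$. For some $\beta\ge1$ and all unit vectors $v$,
$$\mathbb E\langle v,x\rangle^4\le\beta^2,\qquad \mathbb E\langle v,s(x)\rangle^2\le\beta .$$

For example, take any random vector with bounded directional fourth moments and add independent Gaussian noise of constant variance. Mixtures with arbitrarily many components are allowed. Integration by parts gives Stein's identity
$$\mathbb E[h(x)s(x)]=\mathbb E\nabla h(x) \tag{2.1}$$
for locally Lipschitz $h$ such that $h$ and $\nabla h$ grow at most linearly.

**Assumption 2 (Task signal).** There is a random $w\in\mathbb R^p$, with $(g,w)$ independent of $G$ and $\mathbb E|w|^2\le1$, such that
$$\psi(t)=\mathbb E[\langle w,\zeta\rangle g(t\zeta)],\qquad \zeta\sim\mathcal N(0,I_p),$$
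satisfies $\inf_{0<t\le R}\psi'(t)>0$ for every $R$.

The Gaussian moment method needs the heads to have a nonzero linear component. Assumption 2 asks that this component grow with the scale of the input. Individual heads need not be monotone. Section 4 verifies the assumption for GLMs and ReLU networks.

**Definition 2.2 (Moment estimator).** Given a statistic $m:\mathbb R^d\to\mathbb R^d$, let $a_j$ and $b_j$ be the averages of $y\,m(x)$ over the two halves of task $j$. Let $\hat M_m$ be the average of the matrices $\frac12(a_jb_j^\top+b_ja_j^\top)$, after clipping their eigenvalues as in Lemma A.2. It estimates $M_m=\mathbb E[a_jb_j^\top]$.

The estimator of [1] is the unclipped version with $m(x)=x$. We replace $x$ by a fitted score.

**Definition 2.3 (Score step).** Given a feature map $\Psi$ with a computable kernel, draw unlabeled landmarks $x_1,\dots,x_N$ and set
$$\omega(x)=\big(\langle\Psi(x),\Psi(x_j)\rangle\big)_{j\le N}\otimes(1,x).$$
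Estimate $\Sigma=\mathbb E[\omega\omega^\top]$ and $D=\mathbb E\nabla\omega$ from unlabeled inputs, and put $\hat s=\hat D^\top(\hat\Sigma+\rho I)^{-1}\omega$. Then $\mathrm{Score}(\Psi)$ is the matrix whose rows are the top $r$ eigenvectors of $\hat M_{\hat s}$.

> **Algorithm 1: Meta-training and few-shot learning**
>
> 1. **Enlarge.** Let $U$ be spanned by the eigenvectors of $\hat M_x$ with eigenvalue above $2\tau^2/r$. Repeat $\lceil1/\tau\rceil$ times: compute the weights $\chi_i$ of Lemma B.1 for $U$, estimate $\Sigma_i=\mathbb E[\chi_i(x)xx^\top]$, and set $U\leftarrow U+\sum_i\hat\Sigma_iU$.
> 2. **Prune.** Set $\hat W\leftarrow\mathrm{Score}(\Psi_U)$, with $\Psi_U$ as in (D.3).
> 3. **Refine.** For $\eta=\eta_0,\eta_0/2,\dots$, while $\eta>\epsilon$, set $\hat W\leftarrow\mathrm{Score}(\Psi_{\hat W,\eta})$, with $\Psi_{\hat W,\eta}$ as in (D.4).
> 4. **Transfer.** Fit the new task on the features $\hat u=\hat Wx/\sqrt r$.

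Every estimate uses fresh data. The tuning parameters are fixed in the appendix.

## 3. Main Results

Throughout, $c$ denotes positive absolute constants. Constants $C$ depend only on $\beta$ and the law of $(g,w)$, and not on $d,r,n,\epsilon,\delta$. Running time counts arithmetic operations and eigendecompositions. Proofs are in the appendix.

### 3.1 Results on Meta-training

We first show that a new estimator is needed.

**Proposition 3.1 (Failure of universality).** Let $p=1$ and $g=\tanh$. For every $r$ and $d\ge2r$, there are a matrix $W$ and a mixture of two centered Gaussians with the following properties. The mixture has covariance $I$, and both its sub-Gaussian norm and its parameter $\beta$ are bounded by absolute constants. Yet the top $r$ eigenspace of $M_x$ is at distance at least $c$ from $W$.

**Theorem 3.2 (Subspace recovery).** Let Assumptions 1 and 2 hold. Let $n$ be even with $2\le n\le d$, let $\epsilon,\delta\in(0,1/2)$, and put $\Lambda=\log\frac d{\epsilon\delta}$. Suppose
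$$k\ \ge\ C\,d\,\Lambda\left(\frac{r}{n\epsilon^2}+\frac{r^2}{n^2\epsilon^2}+\frac{r^2}{n}\log\frac1\epsilon\right).$$
Then Steps 1–3 of Algorithm 1 return $\hat W$ with $\mathrm{dist}(\hat W,W)\le\epsilon$, with probability at least $1-\delta$. They use $Cd(r\Lambda/\epsilon)^c$ unlabeled inputs and time $C(d\Lambda/\epsilon)^c$.

The first two terms have the form of the minimax rate for linear tasks [4]. The third is dominated by them when $n$ is bounded or $\epsilon$ is small relative to $r$. Unlabeled inputs can be taken from further tasks, in which case the total number of tasks is still nearly linear in $d$.

The algorithm knows neither the input distribution nor the law of $g$, apart from tuning constants. The constant $C$ is very large, because Step 1 builds a sequence of nested grids. We do not claim polynomial dependence on $\beta$ or $L$.

For two samples per task, the bound is optimal up to the factor $\Lambda$.

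**Proposition 3.3 (Lower bound).** Let $x\sim\mathcal N(0,I_d)$, $d\ge2r$, $n=2$, $p=1$, $g=\frac12\tanh$ and $y\in\{\pm1\}$. For $\epsilon\le c$, any estimator that has error at most $\epsilon$ with probability at least $1/2$ for every $W$ needs $k\ge c\,dr^2/\epsilon^2$.

The Gaussian first layer serves only to control the dependence on $r$.

**Theorem 3.4 (General heads at fixed rank).** Fix $r$. Let the tasks be $\mathbb E[y\mid x,f]=f(u)$, where $f:\mathbb R^r\to[-1,1]$ is random with uniformly bounded first and second derivatives. Suppose some random $w\in\mathbb R^r$ with $\mathbb E|w|^2\le1$ makes the symmetric part of $\mathbb E[w\nabla f(u)^\top]$ positive definite for every $u$. Under Assumption 1, a variant of Algorithm 1 satisfies Theorem 3.2, with $c$ replaced by $cr$ and with $C$ depending on $r$, $\beta$ and the law of $(f,w)$.

This includes GLMs $f(u)=\phi(\langle\theta,u\rangle)$ with a smooth link, $\phi'>0$, and any bounded distribution of $\theta$ that spans $\mathbb R^r$. One takes $w$ proportional to $\theta$.

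### 3.2 Results on Few-shot Learning

**Corollary 3.5.** Suppose $\mathrm{dist}(\hat W,W)\le\epsilon$. Let $\mathcal F$ be a class of functions $\mathbb R^r\to[-1,1]$ that contains the heads, is closed under orthogonal changes of variable, and has pseudo-dimension $V\ge1$. Let $\hat f$ be the least-squares fit in $\mathcal F$ to $n'\ge2$ pairs $(\hat u,y)$ from a new task. Then
$$\mathbb E\big(\hat f(\hat u)-g(Gu)\big)^2\le 4\beta L^2\epsilon^2+\frac{cV\log n'}{n'},$$
where the expectation is over the task, its sample and a test input.

For GLMs or ReLU networks of fixed widths with a given monotone link, $V=O(r\log(2r))$ [18]. The new task therefore needs $\tilde O(r/\epsilon^2)$ samples.

## 4. Examples

We check Assumption 2 for both synthetic task families of [1]. Let $W_2,\dots,W_q$ be independent standard Gaussian matrices, the last being a row. Put
$$z_1=z,\qquad z_{l+1}=W_{l+1}(z_l)_+,\qquad g(z)=\phi(z_q).$$
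Here $\phi:\mathbb R\to[-1,1]$ is $C^1$, with $\phi'$ positive and uniformly bounded. It may vary between tasks, independently of the weights.

The case $q=p=1$ is a GLM. The case $q=3$ is the network of [1], with its first layer scaled by $r^{-1/2}$. For regression with Gaussian noise, replacing each label by its sign produces a probit link.

Take $w$ proportional to $(W_q\cdots W_2)^\top$, and let $z_1=\zeta$. Given $z_1,\dots,z_q$, the matrices are independent, and $W_{l+1}$ has mean $z_{l+1}(z_l)_+^\top/|(z_l)_+|^2$. The mean is zero if $(z_l)_+=0$, and then $z_{l+1}=0$ too. In either case it maps $z_l$ to $z_{l+1}$. Hence
$$\mathbb E[W_q\cdots W_2\zeta\mid z_1,\dots,z_q]=z_q.$$
By positive homogeneity, $\psi(t)$ is a positive multiple of $\mathbb E[z_q\phi(tz_q)]$. The derivative $\mathbb E[z_q^2\phi'(tz_q)]$ is continuous and positive on $[0,\infty)$. So Theorem 3.2 applies at every fixed depth and width.

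## Appendix A. Preliminaries

The algorithm makes at most $C\log(1/\epsilon)$ estimates. We give each an equal share of the failure probability $\delta$, condition on earlier data, and work on the event that all succeed.

**Inputs.** For every matrix $B$,
$$\beta^{-1/2}\|B\|_F\le\|Bx\|_2\le\|Bx\|_4\le\beta^{1/2}\|B\|_F. \tag{A.1}$$
The first inequality is (2.1) for linear functions followed by Cauchy–Schwarz. The last is the triangle inequality in $L^2$, applied to the sum of squared coordinates. For $m=x$ or $m=s$, and any Hilbert-valued $h$, Cauchy–Schwarz in each coordinate of $h$ gives
$$\|\mathbb E[h\,m^\top]\|_F\le\sqrt\beta\,\|h\|_2. \tag{A.2}$$

If $\hat W$ has orthonormal rows and $\hat u=\hat Wx/\sqrt r$, then
$$\Pr(|\hat u|<t)\le\sqrt\beta\,t. \tag{A.3}$$
To see this, let $\Pi$ be the projection onto the ball of radius $t$. The field $\hat W^\top\Pi(\hat u)/\sqrt r$ has divergence at least $\mathbf 1\{|\hat u|<t\}$. By (2.1), its mean divergence is at most $t\,\mathbb E|\hat Ws|/\sqrt r\le\sqrt\beta\,t$.

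**Tasks.** Let $H$ be the $L^2$ space of the random triple $(g,w,G)$. Define
$$\Phi(u)=g(Gu)\in H,\qquad B_*=W/\sqrt r,\qquad F(x)=\Phi(B_*x).$$
Then $\|\Phi\|\le1$ and $\Phi$ is $L$-Lipschitz. With $Y_m=\mathbb E[F(x)m(x)^\top]:\mathbb R^d\to H$, we have $M_m=Y_m^*Y_m$.

The map $A:H\to\mathbb R^r$ given by $Af=\mathbb E[f\,G^\top w]$ has norm at most one. Splitting $G$ into its action along $u$ and across $u$ gives
$$\Xi(u):=A\Phi(u)=\gamma(|u|)\,u,\qquad \gamma(t)=\psi(t)/t,\qquad \gamma(0):=0.$$
So $\Xi$ and $\psi$ are $L$-Lipschitz, and $0\le\gamma\le L$. Put
$$\mathcal B=\{B\in\mathbb R^{r\times d}:\|B\|\le r^{-1/2}\},\qquad \mathcal G(B)=\mathbb E[\Xi(Bx)x^\top].$$
Let $\mathcal B_U$ consist of the matrices in $\mathcal B$ whose rows lie in $U$. Note that $\mathcal G(B_*)=AY_x$.

**Lemma A.1.** Let $R_0=2\beta^{3/2}$ and $\lambda=\frac12\inf_{(0,R_0]}\psi'$.

(a) On $\mathcal B$, the map $\mathcal G$ is $\beta L$-Lipschitz in Frobenius norm, and
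$$\langle\mathcal G(B)-\mathcal G(B'),B-B'\rangle\ge(\lambda/\beta)\|B-B'\|_F^2.$$

(b) For every $v$, we have $\lambda|B_*v|\le\|Y_sv\|\le L|B_*v|$.

*Proof.* The Lipschitz bound follows from (A.1) and (A.2). Away from zero, $\nabla\Xi(u)$ is symmetric with eigenvalues among $\psi'(|u|)$ and $\gamma(|u|)$. It is therefore positive semidefinite, and at least $2\lambda I$ when $|u|\le R_0$.

Let $\Delta=B-B'$. By (A.1), the event $\max(|Bx|,|B'x|)>R_0$ has probability at most $1/(8\beta^4)$. By Cauchy–Schwarz, it contributes at most $\|\Delta\|_F^2/(2\beta)$ to $\mathbb E|\Delta x|^2$. Since $\mathbb E|\Delta x|^2\ge\|\Delta\|_F^2/\beta$, part (a) follows.

By (2.1), $Y_sv$ assigns to each task its mean derivative in direction $v$. This is at most $\mathrm{Lip}(g)|GB_*v|$ in absolute value, which gives the upper bound in (b). For the lower bound, $AY_s=\mathbb E[\nabla\Xi(u)]B_*$ and $\mathbb E\nabla\Xi(u)\succeq\lambda I$. ∎

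**Sampling.** Matrix means are estimated by the following form of Minsker's estimator [19].

**Lemma A.2.** Let $Z$ be an $N_1\times N_2$ random matrix with $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. Put $l=\log(2(N_1+N_2)/\delta)$. Clip the singular values of $k$ independent copies at $b=\sqrt{vk/l}$ and average them. With probability at least $1-\delta$, the result is within $c\sqrt{vl/k}$ of $\mathbb EZ$ in operator norm.

*Proof.* By Hermitian dilation, assume that $Z$ is symmetric. The clipping error lies between $-Z^2/b$ and $Z^2/b$, so the bias is at most $v/b$. Apply the matrix Bernstein inequality to the clipped copies. ∎

Suppose $\mathbb E[mm^\top]\preceq4\beta I$, and let $Z=\frac12(ab^\top+ba^\top)$ as in Definition 2.2. Then $\mathbb EZ^2\preceq\mathbb E[|b|^2aa^\top]$. Given the task, $a$ and $b$ are independent and $\mathbb E|b|^2\le12\beta d/n$. Also $\mathbb E[aa^\top]\preceq M_m+(8\beta/n)I$. Hence
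$$\|\hat M_m-M_m\|\le C\sqrt{\frac{d\Lambda}{nk}\Big(\mu+\frac1n\Big)} \tag{A.4}$$
for any known upper bound $\mu$ on $\|M_m\|$.

## Appendix B. Enlarging the Subspace

The first lemma splits the inputs into a bounded number of soft cells. The same cells nearly determine $|Bx|$ for every $B\in\mathcal B_U$.

**Lemma B.1.** Let $\dim U\le\kappa r$ and $\tau\in(0,1)$. From $O_{\beta,\kappa,\tau}(r^2\Lambda)$ unlabeled inputs, one can construct $O_{\beta,\kappa,\tau}(1)$ functions $\chi_i\ge0$ with $\sum_i\chi_i\le1$ and the following property. For every $B\in\mathcal B_U$ there are numbers $t_i\ge0$ such that, with probability at least $1-\tau$ over $x$,
$$\sum_i\chi_i(x)=1,\qquad \big||Bx|-t_i\big|\le\tau\ \text{ whenever }\chi_i(x)>0. \tag{B.1}$$

*Proof.* Let $z$ be the coordinate vector of $P_Ux/\sqrt r$ in an orthonormal basis of $U$. The event $\mathcal E=\{|z|^2\le4\beta\kappa/\tau\}$ has probability at least $1-\tau/4$. Put
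$$\mathcal C=\mathbb E[\mathbf 1_{\mathcal E}(z\otimes z)(z\otimes z)^\top].$$
For an independent copy $z'$, Assumption 1 and (A.1) give
$$\|\mathcal C\|_F^2\le\mathbb E\langle z,z'\rangle^4\le\beta^2r^{-4}\,\mathbb E|P_Ux|^4\le\beta^4\kappa^2/r^2. \tag{B.2}$$

Let $\tau'=\tau^5/24$, and estimate $\mathcal C$ within $\tau'/r$ in operator norm. Let $Q_1,\dots,Q_J$ be the unit eigenvectors of the estimate with eigenvalue above $2\tau'/r$, viewed as matrices. By (B.2), $J\le(\beta^2\kappa/\tau')^2$. Define $q_j(x)=\sqrt r\,z^\top Q_jz$. Then $\mathbb E[\mathbf 1_{\mathcal E}|q|^2]\le J\beta^2\kappa$. So $\Pr(\mathcal E,\ |q|>R)\le\tau/4$ for $R^2=4J\beta^2\kappa/\tau$.

For $B\in\mathcal B_U$, write $|Bx|^2=z^\top Qz$. Here $\|Q\|\le1$ and $\operatorname{rank}Q\le r$, so $\|Q\|_F^2\le r$. Put $e_j=\langle Q,Q_j\rangle/\sqrt r$, so that $|e|\le1$. On the orthogonal complement of the $Q_j$, the quadratic form of $\mathcal C$ is at most $3\tau'/r$. Thus
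$$\mathbb E\big[\mathbf 1_{\mathcal E}(|Bx|^2-\langle e,q\rangle)^2\big]\le3\tau'.$$
The probability that $\mathcal E$ holds and $\big||Bx|^2-\langle e,q\rangle\big|>\tau^2/2$ is therefore at most $\tau/2$.

Take products of hat functions on a grid in $\mathbb R^J$, each supported within distance $\tau^2/2$ of its node $q^i$, and summing to one on the ball of radius $R$. Let $\chi_i$ be their compositions with $q$. Then (B.1) holds with $t_i=\langle e,q^i\rangle_+^{1/2}$. ∎

Since $|\nabla q_j|\le2|z|$, the $\chi_i$ have dimension-free Lipschitz constants wherever $z$ is bounded.

**Proposition B.2.** For every fixed $\eta>0$, Step 1 with small enough $\tau$ returns $U$ with $\dim U\le C_\eta r$ such that some $B\in\mathcal B_U$ satisfies $\|B-B_*\|_F\le\eta$. It uses $C_\eta d\Lambda r^2/n$ tasks and $C_\eta(d+r^2)\Lambda$ unlabeled inputs.

*Proof.* Write $U_0\subseteq U_1\subseteq\cdots$ for the successive subspaces. By (A.2), $\operatorname{tr}M_x\le\beta$. By (A.4), we can ensure $\|\hat M_x-M_x\|\le\tau^2/r$. Then $\dim U_0\le\beta r/\tau^2$ and $\|Y_x(I-P_{U_0})\|^2\le3\tau^2/r$. Since $\mathcal G(B_*)=AY_x$ has $r$ rows,
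$$\|\mathcal G(B_*)(I-P_{U_0})\|_F\le\sqrt3\,\tau. \tag{B.3}$$

Now let $B\in\mathcal B_{U_j}$, and take $t_i$ from Lemma B.1. The identity
$$t(\gamma(t)-\gamma(t'))=\psi(t)-\psi(t')+\gamma(t')(t'-t)$$
shows that $t|\gamma(t)-\gamma(t')|\le2L|t-t'|$. Use this on the event (B.1), and Hölder's inequality off it. With (A.2), we obtain
$$\Big\|\mathcal G(B)-\sum_i\gamma(t_i)B\Sigma_i\Big\|_F\le\sqrt\beta\,\big(2L\tau+L\sqrt\beta\,\tau^{1/4}\big).$$
Estimate the $\Sigma_i$ so that their operator-norm errors sum to at most $\tau$. Lemma A.2 applies with $v=\beta^2d$. The rows of $B\hat\Sigma_i$ lie in $U_{j+1}$, so
$$\|\mathcal G(B)(I-P_{U_{j+1}})\|_F\le4\beta L\tau^{1/4}\qquad\text{for all }B\in\mathcal B_{U_j}. \tag{B.4}$$

Consider the following iteration, which is used only in the analysis. Let $\alpha=\lambda/(\beta^3L^2)$, $B_0=0$ and
$$B_{j+1}=\mathrm{Proj}_{\mathcal B}\Big(\big[B_j-\alpha(\mathcal G(B_j)-\mathcal G(B_*))\big]P_{U_{j+1}}\Big).$$
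The Frobenius projection onto $\mathcal B$ clips singular values. It is nonexpansive, fixes $B_*$ and preserves row spaces. Hence $B_j\in\mathcal B_{U_j}$.

By Lemma A.1(a), the bracketed step shrinks the distance to $B_*$ by the factor $\varrho=(1-\lambda^2/(\beta^4L^2))^{1/2}<1$. By (B.3) and (B.4), multiplication by $P_{U_{j+1}}$ changes it by at most $C\tau^{1/4}$. Therefore
$$\|B_j-B_*\|_F\le\varrho^j+C\tau^{1/4}/(1-\varrho),$$
where $C$ and $\varrho$ do not depend on $\tau$. At $j=\lceil1/\tau\rceil$ this is at most $\eta$ for small $\tau$. Each of these boundedly many rounds multiplies the dimension by a bounded factor. ∎

## Appendix C. The Score Step

**Definition C.1.** Let $\eta\le1$ and $S\ge\max(2,r,1/\eta)$. A Hilbert-valued map $\Psi$ on $\mathbb R^d$ is an *$(\eta,S)$-dictionary* if:

1. It is bounded by $S$ and is $S$-Lipschitz. Its kernel and the kernel's gradient are computable in time $(dS)^c$.
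2. There are $\Delta\in\mathbb R^{r\times d}$ with $\|\Delta\|\le2$ and an operator $T$ with $\|T\|\le S$ such that $\tilde F=T[\Psi\otimes(1,\Delta x)]$ satisfies $\|F-\tilde F\|_2\le\eta$.

The learner does not need to know $\Delta$ or $T$.

**Lemma C.2.** There is a constant $C_1\ge1$ such that, for every $(\eta,S)$-dictionary, $\mathrm{Score}(\Psi)$ has error at most $C_1\eta$. It uses $Cd(S\Lambda)^c$ unlabeled inputs, time $C(dS\Lambda)^c$, and
$$Cd\Lambda\Big(\frac r{n\eta^2}+\frac{r^2}{n^2\eta^2}+\frac{r^2}n\Big)\quad\text{tasks}.$$

*Proof.* Here "polynomial" means at most $(\beta S\Lambda)^c$.

*Landmarks.* Let $K=\mathbb E[\Psi\Psi^*]$, and let $\hat K$ be its average over the landmarks. For inverse polynomial $\sigma$, Hoeffding's inequality in Hilbert space gives $\|\hat K-K\|\le\sigma^2$ with polynomial $N$.

For a unit vector $a$, put $a'=\hat K(\hat K+\sigma^2)^{-1}a$. Then $\|a-a'\|\le1$ and $\langle a-a',K(a-a')\rangle\le2\sigma^2$. Interpolating between $L^2$ and $L^\infty$ gives
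$$\|\langle a-a',\Psi\rangle\|_4\le2\sqrt{S\sigma}.$$
Moreover, $a'$ is a combination of the $\Psi(x_j)$ with coefficients at most $S/(N\sigma^2)$.

For a unit $e\in H$, the function $\langle e,\tilde F\rangle$ is a sum of $r+1$ terms $\langle a_i,\Psi\rangle(1,\Delta x)_i$ with $\|a_i\|\le S$. Replacing each $a_i$ by $a_i'$ and using Hölder's inequality, we find a vector $b$ of polynomial norm with
$$\|\langle e,\tilde F\rangle-b^\top\omega\|_2\le4(r+1)S\sqrt{\beta S\sigma}.$$
Choose $\sigma$ so that this is at most $\eta/(2\sqrt r)$.

*Bias.* Define the ridge smoother $\mathsf Rh=\mathbb E[h\omega^\top](\Sigma+\rho I)^{-1}\omega$. It is self-adjoint on $L^2$, with $0\preceq\mathsf R\preceq I$ and $\|(I-\mathsf R)b^\top\omega\|_2\le\sqrt\rho\,|b|$. For a suitable inverse polynomial $\rho$, it follows that
$$\|(I-\mathsf R)\langle e,\tilde F\rangle\|_2\le\eta/\sqrt r\qquad\text{for every unit }e\in H.$$

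Let $\|X\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $X$. It equals the supremum of $\|A'X\|_F$ over maps $A':H\to\mathbb R^r$ with orthonormal rows. For any such map,
$$A'(Y_s-Y_{\mathsf Rs})=\mathbb E\big[((I-\mathsf R)A'F)\,s^\top\big].$$
Splitting $F=\tilde F+(F-\tilde F)$ gives $\|(I-\mathsf R)A'F\|_2\le2\eta$. By (A.2), $\|Y_s-Y_{\mathsf Rs}\|_{(r)}\le2\sqrt\beta\,\eta$.

*Estimating $\mathsf Rs$.* By (2.1), $D=\mathbb E[\omega s^\top]$, so $\mathsf Rs=D^\top(\Sigma+\rho I)^{-1}\omega$. Every unit linear functional of $\omega$ has polynomial $L^4$ norm. Hence $\|\Sigma\|$ and $\|D\|$ are polynomial. Both $|\omega|$ and $\|\nabla\omega\|$ are at most a polynomial times $1+|x|$. So Lemma A.2 applies to $\omega\omega^\top$ and $\nabla\omega$ with $v$ equal to $d$ times a polynomial.

The stated number of unlabeled inputs therefore estimates $\Sigma$ and $D$ to any required inverse polynomial accuracy. In particular, we can ensure $\|\langle v,\hat s-\mathsf Rs\rangle\|_2\le\eta/\sqrt r$ for all unit $v$. Then $\mathbb E[\hat s\hat s^\top]\preceq4\beta I$, and $E=Y_{\hat s}-Y_s$ satisfies
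$$\theta:=\|E\|_{(r)}\le3\sqrt\beta\,\eta.$$

*Eigenvectors.* By Lemma A.1(b), $\|M_{\hat s}\|\le(L/\sqrt r+3\sqrt\beta\eta)^2$. So (A.4) gives $\|\hat M_{\hat s}-M_{\hat s}\|\le\xi:=\eta/r$ with the stated number of tasks.

Put $\nu=\lambda^2/r$ and $P=I-W^\top W$. Lemma A.1(b) says that $Y_sP=0$ and that $Y_s$ has $r$ singular values of size at least $\sqrt\nu$. We may assume $\xi\le\nu/8$, since otherwise the final bound below exceeds one.

Split the top $r$ eigenvectors of $\hat M_{\hat s}$ into those with eigenvalue below $\nu/8$ and the rest. For an index in the first group, the corresponding singular value of $Y_{\hat s}$ is at most $\sqrt\nu/2$. By Mirsky's singular value inequality in the norm $\|\cdot\|_{(r)}$, this group has at most $4\theta^2/\nu$ members.

Let $V_1$ have the remaining eigenvectors as columns, and let $D_1$ be the diagonal matrix of their eigenvalues. Since $PY_s^*=0$,
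$$PV_1=PE^*Y_{\hat s}V_1D_1^{-1}+P(\hat M_{\hat s}-M_{\hat s})V_1D_1^{-1}.$$
The operator $Y_{\hat s}V_1D_1^{-1}$ has rank at most $r$ and squared norm at most $8/\nu+64\xi/\nu^2\le16/\nu$. So $\|PV_1\|_F\le4\theta/\sqrt\nu+8\sqrt r\,\xi/\nu$. Adding the first group and dividing by $\sqrt r$ gives
$$\mathrm{dist}(\hat W,W)\le6\theta/\lambda+8r\xi/\lambda^2\le C_1\eta.\qquad\blacksquare$$

## Appendix D. Dictionaries and Proof of Theorem 3.2

View $a(t)=g(t\zeta)$ as an element of $L^2(g,\zeta)$, and let $a_\ell(t)$ be its Hermite component of degree $\ell$ in $\zeta$. Then $\|a(t)\|\le1$ and $a$ is $L$-Lipschitz. Write $\bar u=u/|u|$. By Mehler's formula,
$$\Phi_0(u)=\bigoplus_{\ell\ge0}a_\ell(|u|)\otimes\bar u^{\otimes\ell}$$
has the same kernel as $\Phi$. This kernel is rotation invariant. So for each orthogonal $O$, the map $F$ is the image of $\Phi_0(OB_*x)$ under a partial isometry. That isometry can be absorbed into $T$, and it suffices to approximate $\Phi_0(OB_*x)$.

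Substituting $z=t\zeta$ in the Gaussian integrals shows that each $a_\ell$ is smooth on $(0,\infty)$. Parseval's identity gives
$$\sum_\ell\|a_\ell'(t)\|^2=\mathbb E\langle\nabla g(t\zeta),\zeta\rangle^2,\qquad \sum_\ell\frac{\ell\|a_\ell(t)\|^2}{t^2}=\mathbb E|\nabla g(t\zeta)|^2\le L^2. \tag{D.1}$$
The same substitution shows that both expectations are continuous in $t>0$. By Dini's theorem, both series converge uniformly on compact subsets of $(0,\infty)$. None of these quantities depends on $r$.

At $|u|=t$, the derivative of the $\ell$-th block of $\Phi_0$ in direction $h$ is
$$\langle\bar u,h\rangle\,a_\ell'(t)\otimes\bar u^{\otimes\ell}+\frac\ell t\,a_\ell(t)\otimes\mathrm{Sym}(\bar u^{\otimes(\ell-1)}\otimes h_\perp), \tag{D.2}$$
where $h_\perp=h-\langle\bar u,h\rangle\bar u$. Its squared norm is $\langle\bar u,h\rangle^2\|a_\ell'(t)\|^2+\ell\|a_\ell(t)\|^2|h_\perp|^2/t^2$.

**Proposition D.1 (Pruning).** For every fixed $\eta'\in(0,1)$, Step 1 with small enough $\tau$ yields an $(\eta',C_{\eta'}r)$-dictionary.

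*Proof.* Take $U$ and $B$ from Proposition B.2 with a small $\eta$. Let $\dim U\le\kappa r$, and let $z$ be as in Lemma B.1. Then $v=Bx$ is the image of $z$ under a linear contraction. Starting from $\Phi_0(u)$, make five changes.

1. Replace $u$ by $v$. The $L^2$ error is at most $L\sqrt\beta\,\eta$.
2. Drop the degrees above $\ell_0=\lceil\eta^{-2}\rceil$. By (D.1), this costs at most $L\sqrt\beta\,\eta$.
3. Replace block $\ell$ by $b_\ell(|v|)\otimes v^{\otimes\ell}$, where $b_\ell(t)=a_\ell(t)/\max(t,\eta)^\ell$. This only shrinks the blocks $\ell\ge1$ on $\{|v|<\eta\}$. By (D.1), it costs at most $L\eta$.
4. Multiply by a Lipschitz cutoff $\chi_0$ that equals one for $|z|\le R=\sqrt{\beta\kappa}/\eta$ and zero for $|z|\ge2R$. This costs at most $\eta$.
5. Apply Lemma B.1 to $U$ with a new tolerance $\tau_1$, and replace $b_\ell(|v|)$ by $\sum_i\chi_ib_\ell(t_i)$.

The $b_\ell$ are bounded and Lipschitz, and $|v|\le2R$ on the support of $\chi_0$. So the last change costs at most $C_\eta\sqrt{\tau_1}$, with $C_\eta$ independent of $\tau_1$. Choose $\tau_1$ to make this at most $\eta$.

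The result is a linear image, with bounded operator norm, of
$$\Psi_U(x)=\big(\chi_0(x)\chi_i(x)\,z^{\otimes\ell}\big)_{i,\ \ell\le\ell_0}. \tag{D.3}$$
This map is bounded and Lipschitz with dimension-free constants. Its kernel is computed from the weights and powers of $\langle z,z'\rangle$. The total error is at most $(3L\sqrt\beta+2)\eta$, which is at most $\eta'$ for small $\eta$. ∎

For refinement, let $\pi_i$ be the hat functions of mesh $\eta^4$ with nodes $i\eta^4$, for $2\le i\le\lceil\eta^{-8}\rceil$. Define
$$\Psi_{\hat W,\eta}(x)=\big(\pi_i(|\hat u|)\,(\hat u/|\hat u|)^{\otimes\ell}\big)_{i,\ \ell\le\lceil\eta^{-4}\rceil}. \tag{D.4}$$

**Proposition D.2 (Refinement).** For every $\alpha\in(0,1)$ there is $\eta_0>0$, independent of $r$ and $d$, with the following property. If $\mathrm{dist}(\hat W,W)\le\eta\le\eta_0$, then $\Psi_{\hat W,\eta}$ is an $(\alpha\eta,\,C_\alpha(r/\eta)^c)$-dictionary.

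*Proof.* Part 1 of Definition C.1 holds because the $\pi_i$ vanish below $\eta^4$ and the kernel involves only powers of one inner product.

Choose an orthogonal $O$ with $\|OW-\hat W\|_F\le\sqrt{2r}\,\eta$. Put $\Delta=(OW-\hat W)/\sqrt r$, $h=\Delta x$ and $t=|\hat u|$. We must approximate $\Phi_0(\hat u+h)$, and (A.1) gives $\|h\|_4\le\sqrt{2\beta}\,\eta$.

By (A.1) and (A.3), we can choose a constant $R\ge1$ such that
$$2L\sqrt{2\beta}\,\Pr(t\notin[1/R,R])^{1/4}\le\alpha/4.$$
Let $\Phi_1$ be the part of $\Phi_0$ of degree at most $\ell_1$. By (D.2) and the uniform convergence in (D.1), some constant $\ell_1$ makes $\Phi_0-\Phi_1$ locally $\alpha/(4\sqrt{2\beta})$-Lipschitz on the annulus with radii $1/(2R)$ and $2R$. On that annulus, the second derivative of $\Phi_1$ is bounded independently of $r$.

Let $\chi$ be a Lipschitz cutoff equal to one on $[1/R,R]$ and zero outside $[1/(2R),2R]$. Define $e$ by
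$$\Phi_0(\hat u+h)=\Phi_0(\hat u)+\chi(t)\,\nabla\Phi_1(\hat u)h+e.$$
We always have $\|e\|\le2L|h|$. For $t\in[1/R,R]$ we also have
$$\|e\|\le\frac{\alpha|h|}{4\sqrt{2\beta}}+C_\alpha|h|^2.$$
This follows from Taylor's theorem when $|h|\le1/(2R)$, and from the preceding bound otherwise. Hölder's inequality now gives $\|e\|_2\le\alpha\eta/2+C_\alpha\eta^2$.

It remains to express the two main terms through (D.4). In $\Phi_0(\hat u)$, dropping degrees above $\lceil\eta^{-4}\rceil$ costs at most $L\sqrt\beta\,\eta^2$, by (D.1). Next replace $a_\ell(t)$ by $\sum_i\pi_i(t)a_\ell(i\eta^4)$. The resulting error is at most $L\eta^4$ for $t\in[2\eta^4,\eta^{-4}]$. Outside that interval it is at most $2$, and this has probability at most $C\eta^4$ by (A.1) and (A.3). The total $L^2$ error is at most $C\eta^2$.

By (D.2), the first-order term has coefficient functions $\chi a_\ell'$ and $\chi a_\ell/t$, with $\ell\le\ell_1$. These are Lipschitz and supported in $[1/(2R),2R]$. For small $\eta$, interpolating them with the $\pi_i$ costs at most $C_\alpha\eta^4|h|$. The remaining factors are linear images of the tensors $(\hat u/t)^{\otimes\ell}\otimes h$ with $\ell\le\ell_1+1$. They are obtained by symmetrization, of norm one, and by contracting two indices, of norm $\sqrt r$.

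Both approximations therefore have the form $T[\Psi_{\hat W,\eta}\otimes(1,\Delta x)]$ with $\|T\|\le C_\alpha(r/\eta)^c$. The total error is $\alpha\eta/2+C_\alpha\eta^2$, which is at most $\alpha\eta$ when $\eta_0$ is small. ∎

**Proof of Theorem 3.2.** Apply Proposition D.2 with $\alpha=1/(2C_1)$ to obtain $\eta_0$. Apply Proposition D.1 with $\eta'=\eta_0/C_1$. By Lemma C.2, the error after Step 2 is at most $\eta_0$. By Proposition D.2 and Lemma C.2, each round of Step 3 halves the error bound.

There are $O(\log(1/\epsilon))$ rounds, each with $S\le C(r/\epsilon)^c$. In the task count of Lemma C.2, the first two terms sum geometrically and the third is paid once per round. Adding the cost of Proposition B.2 gives the stated bounds. ∎

## Appendix E. Remaining Proofs

**Proof of Proposition 3.1.** Let $W$ select the first $r$ coordinates. Draw the first $2r$ coordinates from the equal mixture of centered Gaussians with covariances
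$$\begin{pmatrix}1\pm\frac12&\pm\frac12\\ \pm\frac12&1\end{pmatrix}\otimes I_r,$$
and let the other coordinates be independent standard Gaussians. Both covariances have eigenvalues bounded above and below by positive absolute constants, and their average is $I$. This gives the claims about the input.

Write $G=\theta^\top$ and $\vartheta=|\theta|^2/r$. For a standard normal $Z$, put $\gamma_\pm=\mathbb E_Z\,\mathrm{sech}^2\big(\sqrt{(1\pm\frac12)\vartheta}\,Z\big)$. Then $0<\gamma_+<\gamma_-\le1$. Gaussian integration by parts in each component gives
$$\mathbb E[yx\mid\theta]=\frac{(b_1\theta,\ b_2\theta,\ 0)}{\sqrt r},\qquad b_1=\frac{3\gamma_++\gamma_-}4,\qquad b_2=\frac{\gamma_+-\gamma_-}4.$$
So the nonzero block of $M_x$ is $Q\otimes I_r/r$, where $Q=\mathbb E[\vartheta\,bb^\top]$ has trace at most $2$.

We have $b_1>0>b_2$, and $\Pr(1/2\le\vartheta\le2)\ge c$ for every $r$. Hence $Q_{12}\le-c$. If the top eigenvector of $Q$ makes angle $\varphi$ with the first axis, then $|Q_{12}|\le2|\sin\varphi|$. The distance of the top $r$ eigenspace from $W$ is $|\sin\varphi|$. ∎

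**Proof of Proposition 3.3.** Given the two inputs, the labels have law $(1+yy'K_W)/4$, where $K_W=\mathbb E_G[g(Gu)g(Gu')]$ and $|K_W|\le1/4$. Since $g$, $g'$ and $g''$ are bounded, Gaussian interpolation shows that $K_W$ is Lipschitz in $(|u|^2,|u'|^2,\langle u,u'\rangle)$.

Let $\Delta=W^\top W-W'^\top W'$, which has trace zero. Replacing $W$ by $W'$ changes each of these three quantities by at most $\sqrt2\|\Delta\|_F/r$ in $L^2$. Also $\|\Delta\|_F^2=2r\,\mathrm{dist}(W,W')^2$. The Kullback–Leibler divergence per task is therefore at most
$$2\,\mathbb E(K_W-K_{W'})^2\le c\,\mathrm{dist}(W,W')^2/r.$$
Unlabeled inputs carry no information about $W$.

The $\epsilon$-covering number of the Grassmannian in this metric lies between $(c_1/\epsilon)^{r(d-r)}$ and $(c_2/\epsilon)^{r(d-r)}$ [20]. By pigeonholing, some ball of radius $c\epsilon$ contains $16^{r(d-r)}$ points at mutual distance more than $2\epsilon$. Fano's inequality gives $k\epsilon^2/r\ge c\,r(d-r)$. ∎

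**Proof of Theorem 3.4.** Let $H=L^2(f,w)$, $\Phi(u)=f(u)$, $Ah=\mathbb E[hw]$ and $\Xi=A\Phi$. By compactness, the symmetric part of $\nabla\Xi$ is uniformly positive on the ball of radius $R_0$. So Lemmas A.1 and C.2 hold with the same proofs.

The subspaces in Step 1 now have bounded dimension. Let $\chi_i$ be products of hat functions on a fine grid in $z$ itself, covering a large ball. For every $B\in\mathcal B_U$, the bounded Lipschitz functions $\Xi(Bx)$ and $\Phi(Bx)$ are then within $\tau$ in $L^2$ of their interpolants. Enlarge $U$ by estimates of the vectors $\mathbb E[\chi_ix]$, with total error at most $\tau$. By (A.2), inequality (B.4) holds with right side $C\tau$, and Proposition B.2 follows. The map $(\chi_i)_i$ for the final $U$ is the dictionary for Step 2.

In Step 3, let $\Psi$ consist of products of hat functions of mesh $\eta^2$ in $\hat u$, summing to one on $\{|\hat u|\le1/\eta\}$. With $O$ and $h$ as in Proposition D.2, expand $F=\Phi(O^\top(\hat u+h))$ to first order in $h$ and interpolate the coefficients. The error is at most $C(\eta^2+|h|^2)$ on that ball. It is at most $C(1+|h|)$ on the complement, which has probability at most $\beta^2\eta^4$. So $\Psi$ is a $(C\eta^2,C\eta^{-cr})$-dictionary, and the proof of Theorem 3.2 applies. ∎

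**Proof of Corollary 3.5.** Choose $O$ with $\|OW-\hat W\|_F\le\sqrt{2r}\,\epsilon$. The function $v\mapsto g(GO^\top v)$ belongs to $\mathcal F$. By (A.1),
$$\mathbb E\big(g(GO^\top\hat u)-g(Gu)\big)^2\le2\beta L^2\epsilon^2.$$
For bounded labels, the expected squared error of least squares is at most twice the approximation error plus $cV\log n'/n'$ [21, Theorem 11.5]. Apply this to each task and average. ∎
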